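\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\cR{{\mathcal R}}
\def\R{{\mathbb R}}
\def\bS{{\mathbb S}}
\def\bB{{\mathbb B}}
\def\bT{{\mathbb T}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\la{\lambda}
\def\dist{\operatorname{dist}}
\def\sp{\operatorname{span}}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Exact asymptotics of sparse approximation\\ of individual functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare $m$-term approximation of an individual function with that of the whole closed convex hull of the dictionary. First, we consider shallow ReLU$^k$ networks on a ball of dimension $d\ge2$. We prove that every function of the class is approximated faster than the class itself, for $k\ge1$ even in the uniform norm. Second, we consider elliptic dictionaries, which cover networks on the sphere and cubature formulas in Sobolev spaces. We prove that the normalized error of every individual function has a limit, and we find a formula for this limit. It vanishes exactly when the representing measure is singular. Third, we prove a local {\it a posteriori} bound. It shows that for elliptic dictionaries the Orthogonal Greedy Algorithm beats the rate of the class for the same functions as best approximation does.
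\end{abstract}

\section{Introduction}

The rate of approximation of a function class need not be the rate of any of its members. A classical example is Newman's conjecture, proved by Popov: rational functions of degree $m$ approximate the Lipschitz class with error of order $1/m$, but each Lipschitz function with error $o(1/m)$ (see \cite{PP}, Chapter 10). Burusheva and Temlyakov \cite{BT} asked when such an $o$-bound phenomenon occurs in sparse approximation and whether greedy algorithms share it. In Section \ref{A} we answer the first question for shallow neural networks on a ball. In Sections \ref{B} and \ref{C} we find the exact asymptotics of the error of every individual function for a wide family of multivariate dictionaries. In Section \ref{G} we answer the second question for that family. We turn to the definitions and precise statements.

Let $\D=-\D$ be a bounded subset of a real Banach space $X$, which we regard as a dictionary for its closed span. Let $A_1^o(\D)$ be the set of sums $\sum c_ig_i$ with $g_i\in\D$, $\sum|c_i|\le1$, and let $A_1(\D)$ be its closure. For an element $f$ and a class $F$ set
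$$
\sigma_m(f)_X:=\inf_{c_i\in\R,\ g_i\in\D}\Big\|f-\sum_{i=1}^mc_ig_i\Big\|_X,\qquad \sigma_m(F)_X:=\sup_{f\in F}\sigma_m(f)_X.
$$
In a Hilbert space $\sigma_m(A_1(\D))=O(m^{-1/2})$. It is proved in \cite{BT} that $O$ becomes $o$ for each $f\in A_1^o(\D)$. It is also shown there that this may fail for $f\in A_1(\D)$, and that it may fail for the Orthogonal Greedy Algorithm even if $f$ is $2$-sparse. Both examples use noncompact dictionaries. For many dictionaries used in practice the class is approximated faster than $m^{-1/2}$, and the questions have to be asked at that faster rate.

We begin with shallow networks. Let $k\ge0$ be an integer, and let $t_+^k$ equal $t^k$ for $t>0$ and $0$ otherwise. Define
$$
g_\theta(z):=(\theta\cdot z)_+^k,\quad \theta\in\bS^d,\ z\in\R^{d+1},\qquad \cR_k:=\{\pm g_\theta\}.
$$
We consider these functions on the sphere, $z\in\bS^d$, and on the unit ball $\bB^d\subset\R^d$, where $z=(x,1)$. In all the spaces used below $g_\theta$ depends continuously on $\theta$. Hence $A_1(\cR_k)$, the unit ball of the variation (Barron) space, consists of the functions
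$$
T\mu:=\int_{\bS^d}g_\theta\,d\mu(\theta),\qquad \tv\mu\le1.
$$
The class $A_1^o(\cR_k)$ corresponds to purely atomic $\mu$. Throughout, measures are real and signed, and $\rho$ is the density of the absolutely continuous part of $\mu$.

The class $A_1(\cR_k)$ is known to be approximated at the rate $m^{-r}$, where
\be\label{I1}
r:=\frac12+\frac{2k+1}{2d}.
\ee
This is due to Makovoz \cite{Mak} for $k=0$, to Siegel and Xu \cite{SX1} in $L_2$, and to Siegel \cite{Si} in the uniform norm. The exponent cannot be increased, at least for networks with bounded coefficients \cite{SX1}. Our first result says that on the ball no function of the class attains this rate.

\begin{Theorem}\label{T1}
Let $d\ge2$. Let either $k\ge1$ and $2\le p\le\infty$, or $k=0$ and $p=2$. Then $\sigma_m(A_1(\cR_k))_{L_p(\bB^d)}\asymp m^{-r}$, whereas for every $f\in A_1(\cR_k)$
$$
\sigma_m(f)_{L_p(\bB^d)}=o(m^{-r}).
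$$
\end{Theorem}

For $d=1$ the second statement is false, as a multiple of $x^{k+1}$ shows. It is also false on the sphere. There we can say much more, and we do so in a general setting.

Let $M$ be a closed Riemannian manifold of dimension $d\ge1$, and let $s>d/2$. Let $A$ be a real symmetric classical pseudodifferential operator of order $-2s$ on $M$ with principal symbol $a(\theta,\xi)>0$. Assume that $(Ae,e)>0$ for all nonzero $e$ in the Sobolev space $H^{-s}(M)$. Then $\<e,e'\>:=(Ae,e')$ defines an equivalent norm $\|\cdot\|$ on $H^{-s}(M)$. We denote this Hilbert space by $H$. We call the set of Dirac measures $\D=\{\pm\delta_\theta:\theta\in M\}\subset H$, and any isometric copy of it, an {\it elliptic dictionary}. Thus a dictionary is elliptic if its Gram kernel is the kernel of such an operator $A$. The class $A_1(\D)$ consists of the measures with $\tv\mu\le1$. We put
$$
r:=\frac sd,\qquad \frac1\tau:=r+\frac12,\qquad \|\rho\|_q:=\Big(\int_M|\rho|^q\Big)^{1/q},\quad q>0.
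$$
For example, if $A=(I-\Delta)^{-s}$, then $\sigma_m(\mu)$ is the error of the optimal cubature formula with $m$ nodes for $\int u\,d\mu$ on the unit ball of $H^s(M)$.

We allow functions and distributions on $M$ to take values in a real line bundle with a fibre metric. On a small ball these are ordinary functions and distributions, up to a choice of sign. This generality is needed only for networks with even $k$.

The asymptotics involve the following constant. Let $a$ be a positive continuous function on $\R^d\setminus\{0\}$, homogeneous of degree $-2s$. Consider the measures $\nu=\sum_\xi\hat\nu(\xi)e^{i\xi\cdot y}$ on $\R^d$ that are periodic with respect to some lattice and consist of finitely many atoms in each cell. Let $n(\nu)$ be the number of atoms per unit volume. Define
\be\label{I2}
\kappa(a)^2:=\inf_{\nu:\ \hat\nu(0)=1}\ n(\nu)^{2r}\sum_{\xi\ne0}a(\xi)|\hat\nu(\xi)|^2.
\ee
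By Lemma \ref{EL4} we have $0<\kappa(a)<\infty$. Applying (\ref{I2}) in the tangent space at $\theta$, we obtain a function $\kappa(\theta):=\kappa(a(\theta,\cdot))$ on $M$. The main result of the paper is the following theorem.

\begin{Theorem}\label{T2}
Let $\D$ be an elliptic dictionary. Then for every finite measure $\mu$ on $M$
\be\label{I3}
\lim_{m\to\infty}m^r\sigma_m(\mu)=\|\kappa\rho\|_\tau.
\ee
Suppose also that $\rho\ne0$, that $\nu_m$ consists of at most $m$ atoms, and that $\|\mu-\nu_m\|/\sigma_m(\mu)\to1$. Then the counting measures of these atoms, divided by $m$, converge weakly to the probability measure with density proportional to $|\kappa\rho|^\tau$.
\end{Theorem}

We show in Section \ref{C} that on the sphere $\cR_k$ is elliptic modulo polynomials, with $s=k+(d+1)/2$. The two definitions of $r$ then agree, and we get the following result.

\begin{Theorem}\label{T3}
Let $d\ge2$, $k\ge0$, and let $w$ be a smooth positive weight on $\bS^d$. For $\theta\in\bS^d$ and nonzero $\xi\in\theta^\perp$ set
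\be\label{I4}
a_\theta(\xi):=(2\pi)^{d-1}(k!)^2\,\frac{w(\xi/|\xi|)+w(-\xi/|\xi|)}{|\xi|^{2k+d+1}}.
\ee
Then for every $f=T\mu$
$$
\lim_{m\to\infty}m^r\sigma_m(f)_{L_2(\bS^d,w)}=\Big(\frac12\int_{\bS^d}\kappa(a_\theta)^\tau\,|\rho(\theta)-(-1)^k\rho(-\theta)|^\tau d\theta\Big)^{1/\tau}.
$$
\end{Theorem}

This formula also explains the difference between the ball and the sphere. The constant $\kappa(a_\theta)$ degenerates when the weight vanishes at two opposite points of the hyperplane $\theta^\perp$. For the ball, and for any data density on $\R^d$ with light tails, this happens for every $\theta$ (see Corollary \ref{CC1}).

We comment on earlier work. The order $m^{-r}$ is well known for cubature on manifolds \cite{BCC}, and a lower bound of this order for the approximation of the Euclidean ball by zonotopes is in \cite{BLM}. Limit formulas of the type (\ref{I3}) on an interval go back to Sacks and Ylvisaker \cite{SY}. In higher dimensions Stein \cite{St} found the asymptotics for nodes that locally form a lattice. Similar formulas hold in quantization (Zador's theorem, see \cite{GL}) and in optimal location problems for the Laplacian \cite{BSV}. The general scheme of our proof, a cell constant followed by H\"older's inequality, comes from these works. The additional difficulty here is that the norm is nonlocal, while the nodes and the coefficients are unrestricted.

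We now discuss greedy approximation. Let $t\in(0,1]$, and for $f$ in a Hilbert space set $\|f\|_\D:=\sup_{g\in\D}\<f,g\>$.

{\bf Weak Orthogonal Greedy Algorithm (WOGA).} Start with $f_0:=f$. For $m=1,2,\dots$ do the following.

1). Take any $\varphi_m\in\D$ with $\<f_{m-1},\varphi_m\>\ge t\|f_{m-1}\|_\D$.

2). Let $P_m$ be the orthogonal projection onto $\Phi_m:=\sp\{\varphi_1,\dots,\varphi_m\}$.

3). Set $f_m:=f-P_mf$.

The algorithm converges for every $f$ in the closed span of $\D$ (see \cite{VT}, Chapter 2). The {\it a posteriori} bounds of \cite{GQTC} and \cite{BT} estimate $\|f_m\|$ through the numbers
$$
v_n:=\dist(\varphi_n,\Phi_{n-1}).
$$
Siegel and Xu \cite{SX2} (see also \cite{LS}) estimated these numbers by entropy. For an elliptic dictionary their method gives $\|f_m\|=O(m^{-r})$ on $A_1(\D)$. In Section \ref{G} we localize the {\it a posteriori} bound to small parts of $M$ and obtain the following result.

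\begin{Theorem}\label{T4}
Let $\D$ be an elliptic dictionary and let $f=\mu$ be a finite measure. Then for every realization of the WOGA
$$
\limsup_{m\to\infty}m^r\|f_m\|\le C(\D)\,t^{-1}\big(\tv\mu\,\|\rho\|_{1/(2r)}\big)^{1/2}.
$$
Consequently, if $\mu$ is singular, then $\|f_m\|=o(m^{-r})$. Otherwise $\|f_m\|\asymp\sigma_m(\mu)\asymp m^{-r}$.
\end{Theorem}

\begin{Remark}
In contrast to the example of \cite{BT}, the greedy $o$-bound thus holds on the whole of $A_1^o(\D)$. Theorem \ref{T4} applies to networks on the sphere if the homogeneous polynomials of degree $k$, which are spanned by finitely many $g_\theta$, are included in all $\Phi_m$. We do not know whether the WOGA attains the $o$-bound of Theorem \ref{T1} on the ball. We also do not compute the numerical value of the constant (\ref{I2}).
\end{Remark}

\section{Upper and lower bounds for networks on the ball}
\label{A}

We use Matou\v sek's theorem on the discrepancy of half-spaces \cite{Mat} in the following form (see also \cite{MSX}). Let $d\ge2$. For every probability measure on $\R^d$ and every $m$ there is a measure consisting of at most $m$ atoms that differs from it by at most $C(d)m^{-1/2-1/(2d)}$ on every open half-space.

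\begin{Lemma}\label{AL1}
Let $d\ge2$ and $k\ge1$. There is an integer $C=C(d,k)$ such that for every $\mu$ carried by $m$ spherical caps of radius $\ell\le1$
$$
\sigma_{Cm}(T\mu)_{L_\infty(\bS^d)}\le C\tv\mu\,\ell^km^{-1/2-1/(2d)}.
$$
\end{Lemma}
\begin{proof}
Project $\mu$ radially onto the boundary of $[-1,1]^{d+1}$ and treat the faces separately. By homogeneity and symmetry it suffices to consider
$$
f(z)=\sum_{j=1}^m\int_{\R^d}G(y,z)\,d\mu_j(y),\qquad G(y,z):=(y\cdot z'+z_{d+1})_+^k.
$$
Here $z=(z',z_{d+1})\in\bS^d$, $\sum_j\tv{\mu_j}\le\tv\mu$, and $\mu_j$ is carried by a ball $|y-y_j|\le C\ell$. Each $G(y,\cdot)$ is a multiple of an element of $\cR_k$. Mollifying the $\mu_j$ changes $f$ arbitrarily little in the uniform norm, so we may assume that they are absolutely continuous.

Let $\Pi_z:=\{y:y\cdot z'+z_{d+1}>0\}$. By Taylor's formula
\begin{align*}
G(y,z)={}&\sum_{|\alpha|<k}\frac{(y-y_j)^\alpha}{\alpha!}\partial_y^\alpha G(y_j,z)\\
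&+k((y-y_j)\cdot z')^k\int_0^1(1-u)^{k-1}1_{\Pi_z}(y_j+u(y-y_j))\,du.
\end{align*}
Integrating and summing over $j$, we obtain
$$
f(z)=f^0(z)+\sum_{|\alpha|=k}(z')^\alpha\mu^\alpha(\Pi_z),\qquad \tv{\mu^\alpha}\le C\ell^k\tv\mu,
$$
with absolutely continuous measures $\mu^\alpha$. The function $f^0$ is a linear combination of the derivatives $\partial_y^\alpha G(y_j,\cdot)$, $|\alpha|<k$. These are uniform limits of finite differences. Hence $\sigma_{Cm}(f^0)=0$.

Fix $\alpha$ with $|\alpha|=k$. Apply Matou\v sek's theorem to the positive and negative parts of $\mu^\alpha$. We get a measure $\nu$ with at most $2m$ atoms such that for all open half-spaces $\Pi$
\be\label{A1}
|\mu^\alpha(\Pi)-\nu(\Pi)|\le C\tv\mu\,\ell^km^{-1/2-1/(2d)}.
\ee
The mixed difference in $y$ with step $\eta$ satisfies
$$
\frac{\Delta_\eta^\alpha G(y,z)}{k!\,\eta^k}=(z')^\alpha\,\mathbb E\,1_{\Pi_z}(y+\eta U),
$$
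where the coordinates of $U$ are independent and the $i$th one is a sum of $\alpha_i$ independent uniform variables on $[0,1]$. Integrating against $\nu$, we see that $(z')^\alpha\,\mathbb E\,\nu(\Pi_z-\eta U)$ is a combination of at most $2^{k+1}m$ elements of $\cR_k$. It differs from $(z')^\alpha\mu^\alpha(\Pi_z)$ by at most the right side of (\ref{A1}) plus
$$
\sup_{|h|\le k\eta}\tv{\mu^\alpha(\cdot-h)-\mu^\alpha}.
$$
The last quantity tends to zero with $\eta$, because $\mu^\alpha$ is absolutely continuous.
\end{proof}

{\bf Proof of Theorem \ref{T1}. Upper bounds.} For $k=0$ the bound for the class is known \cite{Mak,SX1}, and the $o$-bound is a case of Corollary \ref{CC1} below. Let $k\ge1$. It suffices to take $p=\infty$. By Lemma \ref{AL1}, Lemma \ref{EL1} with $\gamma=k$, and homogeneity in $z$, we have in $L_\infty(\bB^d)$
\be\label{A2}
\sigma_m(T\mu)\le C\tv\mu m^{-r},\qquad \limsup_{m\to\infty}m^r\sigma_m(T\mu)\le C\|\rho\|_1.
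\ee

Smooth functions are approximated faster (compare \cite{SX3}). Let $\rho_0\in C^\infty(\bS^d)$. Since $T$ commutes with rotations, $T\rho_0$ is smooth on $\R^{d+1}\setminus\{0\}$. Extending $T\rho_0(x,1)$ from the ball to a smooth periodic function, we write
$$
T\rho_0(x,1)=\sum_{n\ge1}b_n\cos(\xi_n\cdot x+\phi_n),\qquad x\in\bB^d,
$$
where $|\xi_n|\le Cn$ and $b_n$ decays faster than any power of $n$. A univariate spline of degree $k$ with $j$ simple knots on an interval is a combination of $j+k+1$ truncated powers. Using equally spaced knots, we get
$$
\sigma_j(\cos(\xi_n\cdot x+\phi_n))\le Cn^{k+1}(j+1)^{-k-1},\qquad j\ge0.
$$
Giving $\lfloor m/(2n^2)\rfloor$ terms to the $n$th summand yields $\sigma_m(T\rho_0)=O(m^{-k-1})$.

For $d\ge2$ we have $k+1>r$. Since $\sigma_{2m}(T\mu)\le\sigma_m(T(\mu-\rho_0))+\sigma_m(T\rho_0)$, it follows from (\ref{A2}) that
$$
\limsup_{m\to\infty}m^r\sigma_m(T\mu)\le C\|\rho-\rho_0\|_1.
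$$
The right side can be made arbitrarily small.

{\bf Lower bound for the class.} It suffices to take $p=2$ and $m$ large. Set $s:=rd=k+(d+1)/2$. On the ball each $g_\theta$ is a constant or a multiple of $(\omega\cdot x-b)_+^k$ with $\omega\in\bS^{d-1}$, $b\in\R$. For $h\in L_2(\bB^d)$ put
$$
u_h(\omega,b):=\int_{\bB^d}h(x)(\omega\cdot x-b)_+^k\,dx.
$$
We recall two classical identities (see \cite{Pe}). Let $V_n$ be the space of polynomials of degree $n$ that are orthogonal in $L_2(\bB^d)$ to all polynomials of lower degree. For $P\in V_n$ the divergence theorem, applied to $xP^2$, gives
\be\label{A3}
\|P\|^2_{L_2(\bS^{d-1})}=(2n+d)\|P\|^2_{L_2(\bB^d)}.
\ee
By a count of dimensions, every spherical polynomial of degree at most $n$ and parity $(-1)^n$ is therefore the restriction of some $P\in V_n$. Next, let $J_j$ be the orthonormal polynomials for the weight $(1-b^2)^s$ on $[-1,1]$, so that $J_j(1)\asymp(j+1)^{s+1/2}$. For $P\in V_n$ with $n=j+k+1$
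\be\label{A4}
u_P(\omega,b)=c(d,k)\,P(\omega)\,(1-b^2)_+^s\,J_j(b)/J_j(1),\qquad c(d,k)>0.
\ee
Indeed, the integral of $P$ over the section $\omega\cdot x=b$ is $(1-b^2)^{(d-1)/2}$ times a polynomial of degree at most $n$, and it is orthogonal to polynomials of lower degree. By Rodrigues' formula it is a multiple of $(d/db)^n(1-b^2)^{n+(d-1)/2}$. Integrating $k+1$ times gives a multiple of $(1-b^2)^sJ_j(b)$. The factor is found by letting $b\to1$.

We now construct a fooling function, as in lower bounds for cubature formulas. Let $\pi$ be the product of the uniform probability measure on $\bS^{d-1}$ and the arcsine measure on $[-1,1]$. Let $W\subset L_2(\pi)$ be the space of polynomials of degree at most $n$ in $\omega$ and at most $n$ in $b$. Choose $n\asymp m^{1/d}$ with $\dim W\ge4m$, and choose $N\in\{4n,4n+1\}$ with $N\equiv k+1\pmod 2$. Define
$$
f(x):=\int_{\bS^{d-1}}\int_{-1}^1(\omega\cdot x-b)_+^k\,J_N(b)(1-b^2)^{s/2}\,db\,d\omega.
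$$
By the Cauchy--Schwarz inequality, $f/C\in A_1(\cR_k)$.

Take any $m$ elements of $\cR_k$, and let $(\omega_i,b_i)$ be those of their parameters for which $|b_i|<1$. Let $W_0\subset W$ consist of the polynomials vanishing at all the points $\pm(\omega_i,b_i)$. Let $F$ be the sum of the squares of an orthonormal basis of $W_0$, divided by $\dim W$. The basis of spherical harmonics and Chebyshev polynomials shows that the same expression for $W$ is at most $2$. Hence
$$
0\le F\le2,\quad \int F\,d\pi\ge\tfrac12,\quad F(-\omega,-b)=F(\omega,b),\quad F(\omega_i,b_i)=0.
$$
Expand
$$
F(\omega,b)J_N(b)=\sum_{|j-N|\le2n}Y_j(\omega)J_j(b).
$$
Here $Y_j$ has degree at most $2n\le j$ and parity $(-1)^{N+j}=(-1)^{j+k+1}$. By (\ref{A3}) and (\ref{A4}) there is $h\in\bigoplus_jV_{j+k+1}$ such that
$$
u_h=(1-b^2)_+^sFJ_N,\qquad \|h\|_{L_2}^2\le CN^{2s}\sum_j\|Y_j\|_{L_2}^2\le CN^{2s}.
$$
This $h$ is orthogonal to the $m$ chosen elements. On the other hand,
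$$
\int_{\bB^d}fh=\int_{\bS^{d-1}}\int_{-1}^1FJ_N^2\,(1-b^2)^{3s/2}\,db\,d\omega\ge c>0.
$$
To see the last inequality, note that $\pi\{F\ge1/4\}\ge1/8$. By Darboux's formula (\cite{Sz}, Theorem 8.21.8), uniformly on compact subsets of the open interval of angles,
$$
J_N(\cos\phi)(\sin\phi)^{s+1/2}=c_1\cos\big((N+s+\tfrac12)\phi+c_2\big)+o(1),\qquad c_1>0.
$$
So for large $N$ the function $J_N^2(1-b^2)^{(3s+1)/2}$ exceeds a fixed positive number outside a set of $\pi$-measure at most $1/16$. We conclude that $\sigma_m(f)_{L_2}\ge cN^{-s}\ge cm^{-r}$. Theorem \ref{T1} is proved.

\section{Exact asymptotics for individual elements}
\label{B}

We use charts in which the Riemannian volume is Lebesgue measure. Definition (\ref{I2}) is invariant under volume preserving linear changes of variables, so $\kappa(\theta)$ may be computed in any such chart. Besides the composition and mapping properties of pseudodifferential operators, we need two standard facts (see \cite{Ta}).

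(P1) If $\chi$ is smooth and supported in a chart, and $\xi\ne0$, then
$$
N^{2s}e^{-iN\xi\cdot y}A(\chi e^{iN\xi\cdot y})\to a(y,\xi)\chi(y),\qquad N\to\infty,
$$
uniformly on the support of $\chi$.

(P2) (G\aa rding's inequality.) Let $A'$ be a real classical operator of order $-2s$ with positive principal symbol on an open subset of $\R^d$. Then $(A'e,e)\ge-C_K\|e\|^2_{H^{-s-1}}$ for all $e\in H^{-s}$ supported in a compact subset $K$.

We also use the following case of H\"older's inequality. If $\alpha_j,\beta_j\ge0$, $\sum\alpha_j\le1$, and not all $\beta_j$ vanish, then
\be\label{B1}
\sum_{j:\beta_j>0}\beta_j^2\alpha_j^{-2r}\ge\Big(\sum_j\beta_j^\tau\Big)^{2/\tau},
\ee
with equality exactly for $\alpha_j=\beta_j^\tau/\sum_i\beta_i^\tau$.

\medskip
{\bf Proof of Theorem \ref{T2}. Reduction to step functions.} Let $S_-(\mu)$ and $S_+(\mu)$ be the lower and upper limits of $m^r\sigma_m(\mu)$. Use the inequality $\sigma_{m+n}(\mu)\le\sigma_m(\mu')+\sigma_n(\mu-\mu')$ with $n/m\to\eta>0$. By Lemma \ref{EL2} it gives
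$$
S_\pm(\mu)\le(1+\eta)^r\big(S_\pm(\mu')+C\eta^{-r}\|\rho-\rho'\|_1\big).
$$
Thus $S_\pm(\mu)$ depend only on $\rho$, and they are continuous functions of $\rho\in L_1$. Since $\tau<1$, the same is true of $\|\kappa\rho\|_\tau$.

Fix $\e\in(0,1/2)$. Consider the finite sums $\rho_0=\sum_jb_j1_{Q_j}$, $b_j\ne0$, where the $Q_j$ are disjoint closed cubes, each in some chart. We require that
$$
1-\e<a(y,\xi)/a_j(\xi)<1+\e,\qquad y\in Q_j,\ \xi\ne0,
$$
where $a_j$ is the symbol at the center of $Q_j$. These sums are dense in $L_1$. Put
$$
\beta_j:=|b_j|\,\kappa(a_j)\,|Q_j|^{1/\tau},\qquad \beta:=\Big(\sum_j\beta_j^\tau\Big)^{1/\tau}.
$$
The quantity $\kappa(a)^2$ is monotone and homogeneous of degree one in $a$. Hence $\kappa$ is continuous on $M$, and $\beta=(1+O(\e))\|\kappa\rho_0\|_\tau$. So (\ref{I3}) will follow from
\be\label{B2}
(1-\e)^{1/2}\beta\le S_-(\rho_0)\le S_+(\rho_0)\le(1+\e)\beta.
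\ee
Below, $\chi_j$ is a smooth function supported in the interior of $Q_j$, with $0\le\chi_j\le1$.

{\bf The upper bound in (\ref{B2}).} The expression in (\ref{I2}) is invariant under dilations. Choose a periodic measure $\nu_j$ with
$$
n(\nu_j)=1,\qquad \hat\nu_j(0)=1,\qquad \sum_{\xi\ne0}a_j(\xi)|\hat\nu_j(\xi)|^2\le(1+\e)\kappa(a_j)^2.
$$
For an integer $N$ let $\nu_{j,N}:=\sum_\xi\hat\nu_j(\xi)e^{iN\xi\cdot y}$. This measure has $(1+o(1))N^d|Q_j|$ atoms in $Q_j$. Set
$$
e_{j,N}:=N^s\chi_j(\nu_{j,N}-1)=\chi_j\sum_{\xi\ne0}N^s\hat\nu_j(\xi)e^{iN\xi\cdot y}.
$$
Consider the last sum in the space $H^{-s}$ on the period torus of $\nu_j$. It is bounded and tends weakly to zero. Its part with $|\xi|>R$ tends to zero in norm as $R\to\infty$, uniformly in $N$. Multiplication by $\chi_j$ maps this space boundedly into $H$. So $e_{j,N}$ tends weakly to zero in $H$, and the limit of its norm can be computed from finite sums. By (P1) and the Riemann--Lebesgue lemma,
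$$
\lim_{N\to\infty}\|e_{j,N}\|^2=\int\chi_j(y)^2\sum_{\xi\ne0}a(y,\xi)|\hat\nu_j(\xi)|^2dy\le(1+\e)^2\kappa(a_j)^2|Q_j|.
$$

Take $\alpha_j:=(\beta_j/\beta)^\tau$ and $N_j:=\lfloor(\alpha_jm/|Q_j|)^{1/d}\rfloor$. The measure $\sum_jb_j\chi_j\nu_{j,N_j}$ has at most $(1+o(1))m$ atoms. By Lemma \ref{EL3}, the inner products of the $e_{j,N_j}$ with different $j$ tend to zero. Since $1+2r=2/\tau$, we obtain
$$
S_+\Big(\sum_jb_j\chi_j\Big)^2\le(1+\e)^2\sum_j\beta_j^2\alpha_j^{-2r}=(1+\e)^2\beta^2.
$$
It remains to let $\chi_j\to1_{Q_j}$ in $L_1$.

{\bf The lower bound in (\ref{B2}).} Along a subsequence, choose measures $\nu_m$ with at most $m$ atoms such that $e_m:=m^r(\rho_0-\nu_m)$ satisfies $\|e_m\|\to S_-(\rho_0)$.

We first make $e_m$ weakly null. Fix a dense sequence of points of $M$. The Dirac measures at these points span a dense subspace of $H$. Subtract from $e_m$ its orthogonal projection onto the span of the first $\lfloor\sqrt m\rfloor$ of them. This adds $o(m)$ atoms to $\nu_m$ and does not increase $\|e_m\|$. The new sequence $e_m$ tends weakly to zero. By Lemma \ref{EL3}, for any choice of the $\chi_j$,
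\be\label{B3}
\sum_j\|\chi_je_m\|^2\le\|e_m\|^2+o(1).
\ee
Passing to a further subsequence, we assume that $\nu_m$ has $(\alpha_j+o(1))m$ atoms in $Q_j$, where $\sum\alpha_j\le1$.

Fix $j$, and let $\bT$ be the torus obtained by identifying opposite faces of $Q_j$. Let $A_j$ be the Fourier multiplier on $\bT$ equal to $a_j(\xi)$ for $\xi\ne0$ and to $0$ at $\xi=0$. It is a classical pseudodifferential operator with principal symbol $a_j$. It defines the seminorm
$$
|e|_j^2:=(A_je,e)=|Q_j|\sum_{\xi\ne0}a_j(\xi)|\hat e(\xi)|^2.
$$
Inside $Q_j$ the operator $A-(1-\e)A_j$ has positive principal symbol. Also $\chi_je_m\to0$ in $H^{-s-1}$, by compactness of the embedding. So (P2) gives
\be\label{B4}
\|\chi_je_m\|^2\ge(1-\e)|\chi_je_m|_j^2-o(1).
\ee

Now we complete $\chi_j\nu_m/b_j$ to a periodic cubature formula. Fix $\eta>0$. By Lemma \ref{EL2}, applied on $\bT$, there is a measure $\nu_m'$ with at most $\lceil\eta m\rceil$ atoms such that
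$$
\|1-\chi_j-\nu_m'\|_{H^{-s}(\bT)}\le C_j\|1-\chi_j\|_{L_1(Q_j)}(\eta m)^{-r}.
$$
Here and below $C_j$ does not depend on $\chi_j$, $\eta$ or $m$. The measure $\nu_m'':=\chi_j\nu_m/b_j+\nu_m'$ on $\bT$ has at most $(\alpha_j+\eta+o(1))m$ atoms, and
\be\label{B5}
1-\nu_m''=b_j^{-1}m^{-r}\chi_je_m+(1-\chi_j-\nu_m').
\ee
The right side tends to zero in $H^{-s}(\bT)$, so $\hat\nu_m''(0)\to1$. Applying definition (\ref{I2}) to $\nu_m''/\hat\nu_m''(0)$, we get
$$
\liminf_{m\to\infty}m^r|1-\nu_m''|_j\ge\kappa(a_j)\,|Q_j|^{r+1/2}(\alpha_j+\eta)^{-r}.
$$
Together with (\ref{B5}) this yields
$$
\liminf_{m\to\infty}|\chi_je_m|_j\ge\beta_j(\alpha_j+\eta)^{-r}-C_j\eta^{-r}\|1-\chi_j\|_{L_1(Q_j)}.
$$
Insert this into (\ref{B4}) and (\ref{B3}). Let $\chi_j\to1_{Q_j}$ in $L_1$, and then let $\eta\to0$. By (\ref{B1}),
$$
S_-(\rho_0)^2\ge(1-\e)\sum_j\beta_j^2\alpha_j^{-2r}\ge(1-\e)\beta^2.
$$
This proves (\ref{B2}), and hence (\ref{I3}).

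{\bf Distribution of the atoms.} Let $S:=\|\kappa\rho\|_\tau>0$, and let $\pi_*$ be the measure with density $|\kappa\rho/S|^\tau$. Let $\pi$ be the weak limit of a subsequence of the normalized counting measures, so that $\pi(M)\le1$. As above, we add $o(m)$ atoms to make $e_m:=m^r(\mu-\nu_m)$ weakly null. Take an open set $U_1$ whose boundary is null for $\pi+\pi_*$, and let $U_2:=M\setminus\overline{U_1}$. Take smooth functions $0\le\chi_j\le1$ supported in $U_j$. Formula (\ref{I3}), applied to $\chi_j\mu$, gives along the subsequence
$$
\liminf\|\chi_je_m\|\ge\|\kappa\chi_j\rho\|_\tau\,(\pi(U_j)+\eta)^{-r},\qquad \eta>0.
$$
Use (\ref{B3}), let $\chi_j$ increase to $1_{U_j}$, and let $\eta\to0$. After division by $S^2$ we obtain
$$
\sum_{j:\pi_*(U_j)>0}\pi_*(U_j)^{2/\tau}\pi(U_j)^{-2r}\le1.
$$
By the case of equality in (\ref{B1}), $\pi(U_1)=\pi_*(U_1)$. Such sets $U_1$ determine a measure, so $\pi=\pi_*$. Theorem \ref{T2} is proved.

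\section{Networks on the sphere}
\label{C}

Let $\mathcal P$ be the space of homogeneous polynomials of degree $k$. Let $\tilde g_\theta$ be the projection of $g_\theta$ onto the orthogonal complement of $\mathcal P$ in $L_2(\bS^d,w)$. Almost everywhere we have
\be\label{C1}
g_\theta(z)+(-1)^kg_{-\theta}(z)=(\theta\cdot z)^k.
\ee
Therefore $\tilde g_{-\theta}=(-1)^{k+1}\tilde g_\theta$. We take $M:=\bS^d/\{\pm1\}$, with the line bundle whose sections are the functions on $\bS^d$ of parity $(-1)^{k+1}$.

\begin{Lemma}\label{CL1}
The dictionary $\{\pm\tilde g_\theta\}$ is elliptic, with $2s=2k+d+1$ and principal symbol (\ref{I4}).
\end{Lemma}
\begin{proof}
Let $\phi(u):=u_+^k-u^k/2$. The inner product of $\phi(\theta\cdot z)$ with a polynomial is a smooth function of $\theta$. For $uu'\ne0$ we have
$$
\phi(u)\phi(u')=\tfrac14(uu')^k-\tfrac12(uu')^k1_{\{uu'<0\}}.
$$
Hence, up to a smooth function, the Gram kernel $\<\tilde g_\theta,\tilde g_{\theta'}\>$ equals
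$$
K(\theta,\theta'):=-\frac12\int_{(\theta\cdot z)(\theta'\cdot z)<0}(\theta\cdot z)^k(\theta'\cdot z)^kw(z)\,dz.
$$
Take any point $\theta_0$ as the last coordinate vector, and use the coordinates
$$
\theta=\frac{(y,1)}{\sqrt{1+|y|^2}},\qquad z=\frac{(\omega,-b)}{\sqrt{1+b^2}},\qquad dz=\frac{d\omega\,db}{(1+b^2)^{(d+1)/2}},
$$
where $y\in\R^d$, $\omega\in\bS^{d-1}$ and $b\in\R$. Any two points of $M$ lie in a common chart of this kind. The integration is over $b$ between $y\cdot\omega$ and $y'\cdot\omega$. Put $W(\omega,b):=w(z)(1+b^2)^{-s}$. The substitution $b=(uy+(1-u)y')\cdot\omega$ gives
$$
K=\frac{(-1)^{k+1}}2\int_{\bS^{d-1}}|(y-y')\cdot\omega|^{2k+1}F(y,y',\omega)\,d\omega,
$$
where
$$
F(y,y',\omega):=\int_0^1\frac{u^k(1-u)^k\,W(\omega,(uy+(1-u)y')\cdot\omega)}{(1+|y|^2)^{k/2}(1+|y'|^2)^{k/2}}\,du
$$
is smooth and positive.

Away from the origin, the Fourier transform of $\frac12(-1)^{k+1}|u|^{2k+1}$ equals $(2k+1)!\,|\la|^{-2k-2}$. Let $\zeta$ be a smooth function that vanishes near $0$ and equals $1$ on $[1,\infty)$. Fourier inversion and the polar coordinates $\xi=\la\omega$ show that, up to a smooth function,
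$$
K=\frac{(2k+1)!}{2\pi}\int_{\R^d}e^{i(y-y')\cdot\xi}\,\frac{F(y,y',\xi/|\xi|)+F(y,y',-\xi/|\xi|)}{|\xi|^{2k+d+1}}\,\zeta(|\xi|)\,d\xi.
$$
So the Gram kernel defines a classical pseudodifferential operator $A$ of order $-2s$. The chart is isometric at $y=0$, and $F(0,0,\omega)=(k!)^2w(\omega,0)/(2k+1)!$. This gives the symbol (\ref{I4}) at $\theta_0$.

The operator $A$ is nonnegative, since its kernel is a Gram kernel. If $(Ae,e)=0$, then $Ae=0$, and $e$ is smooth by ellipticity. In this case $\int_{\bS^d}g_\theta(z)e(\theta)\,d\theta$ belongs to $\mathcal P$. Differentiating $k+1$ times in a direction $v$, we find that the even function $(\theta\cdot v)^{k+1}e(\theta)$ has zero integral over every great subsphere. By the Minkowski--Funk theorem it vanishes. Since $v$ is arbitrary, $e=0$.
\end{proof}

{\bf Proof of Theorem \ref{T3}.} Let $\tilde\sigma_m$ be the error of best $m$-term approximation of $\int\tilde g_\theta\,d\mu$ by the $\tilde g_\theta$. By (\ref{C1}), $\mathcal P$ lies in the span of a fixed number $m_0$ of the $g_\theta$. Hence $\tilde\sigma_m\le\sigma_m(f)\le\tilde\sigma_{m-m_0}$. The measure induced by $\mu$ on $M$ has absolutely continuous part $\rho(\theta)-(-1)^k\rho(-\theta)$. It remains to apply Lemma \ref{CL1} and Theorem \ref{T2}.

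\begin{Corollary}\label{CC1}
Let $d\ge2$ and $k\ge0$. Let $P$ be a bounded probability density on $\R^d$ with $P(x)=o(|x|^{-2k-d-1})$ at infinity. Then for every $f(x)=T\mu(x,1)$
$$
\sigma_m(f)_{L_2(\R^d,P)}=o(m^{-r}).
$$
\end{Corollary}
\begin{proof}
The map $x\mapsto(x,1)/\sqrt{1+|x|^2}$ turns the norm into that of $L_2(\bS^d,w_0)$. Here $w_0=P(x)(1+|x|^2)^s$ on the upper hemisphere and $w_0=0$ elsewhere. This weight is bounded and tends to zero at the equator. So for each $\e\in(0,1)$ there is a smooth positive $w\ge w_0$ that equals $\e$ on the equator and is bounded independently of $\e$.

Since $d\ge2$, each hyperplane $\theta^\perp$ contains a unit vector $\xi_0$ of the equator. Choose orthonormal coordinates in $\theta^\perp$ with first axis $\xi_0$. In (\ref{I2}) take unit masses on the lattice $R^{d-1}\mathbb Z\times R^{-1}\mathbb Z^{d-1}$, $R\ge1$. Then $n(\nu)=1$, and $\hat\nu=1$ on the frequency lattice $2\pi(R^{1-d}\mathbb Z\times R\mathbb Z^{d-1})$. The frequencies on the first axis contribute at most $C(R)\e$. The others contribute at most
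$$
C\sum_{n\in\mathbb Z^{d-1}\setminus\{0\}}R^{d-1}(R|n|)^{1-2s}\le CR^{d-2s}.
$$
Thus $\sup_\theta\kappa(a_\theta)\to0$ as $\e\to0$, and the claim follows from Theorem \ref{T3}.
\end{proof}

\section{Local a posteriori bounds}
\label{G}

Let $\D$ be elliptic and apply the WOGA to a finite measure $\mu$. We may assume that no residual is zero. Write $\varphi_n=\pm\delta_{\theta_n}$ and $\la_m:=\|f_m\|_\D$, so that $0<\la_m\to0$. Let $\{\psi_n\}$ be the Gram--Schmidt orthonormalization of $\{\varphi_n\}$, and set $c_n:=\<\mu,\psi_n\>$. Then
\be\label{G1}
f_m=\sum_{n>m}c_n\psi_n,\qquad c_n=\frac{\<f_{n-1},\varphi_n\>}{v_n}\ge\frac{t\la_{n-1}}{v_n},
\ee
\be\label{G2}
\sum_{n>m}c_n^2=\|f_m\|^2=\<\mu,f_m\>\le\la_m\tv\mu.
\ee
In a Hilbert space these relations are the source of the {\it a posteriori} bounds of \cite{GQTC} and \cite{BT}. We show that (\ref{G2}) holds asymptotically on each part of $M$ separately, whatever the geometry of the selected points.

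\begin{Lemma}\label{GL1}
For every smooth $\chi\ge0$ on $M$, as $m\to\infty$,
$$
\sum_{n>m}\chi(\theta_n)c_n^2\le\la_m\Big(\int_M\chi\,d|\mu|+o(1)\Big).
$$
\end{Lemma}
\begin{proof}
Let $M_\chi$ be the operator of multiplication by $\chi$ on $H$. Since $M_\chi\delta_\theta=\chi(\theta)\delta_\theta$, we have $M_\chi\psi_n-\chi(\theta_n)\psi_n\in\Phi_{n-1}$. Thus the matrix $\<M_\chi\psi_n,\psi_i\>$ vanishes for $i>n$ and has diagonal $\chi(\theta_n)$. For $i<n$ its entries are those of $M_\chi-M_\chi^*$. By Lemma \ref{EL3} this operator lies in a Schatten class $S_p$ with $1<p<\infty$. Macaev's theorem states that triangular truncation of matrices is bounded on such $S_p$ (see \cite{GK}, Chapter III). So the part of the matrix with $i<n$ defines a compact operator.

By (\ref{G1}), $f_m/\|f_m\|$ tends weakly to zero. Therefore
$$
\<\chi f_m,f_m\>=\sum_{n>m}\chi(\theta_n)c_n^2+o(\|f_m\|^2).
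$$
On the other hand, $\chi P_m\mu$ belongs to $\Phi_m$ and is orthogonal to $f_m$. Hence
$$
\<\chi f_m,f_m\>=\<\chi\mu,f_m\>\le\la_m\int_M\chi\,d|\mu|.
$$
By (\ref{G2}) the remainder term is $o(\la_m)$.
\end{proof}

{\bf Proof of Theorem \ref{T4}.} Put $q:=1/(2r)<1$. Let $m(\la)$ be the first $m$ with $\la_m\le\la$, and let
$$
I(\la):=\{n:\ m(\la)<n\le m(\la/2)\}.
$$
Then $m(\la)\to\infty$ as $\la\to0$. By (\ref{G1}), $c_n\ge t\la/(2v_n)$ for $n\in I(\la)$.

Let $B$ be a ball of small radius $\ell$, and let $N_B(\la)$ be the number of $n\in I(\la)$ with $\theta_n\in B$. Apply Lemma \ref{GL1} with $m=m(\la)$ and $1_B\le\chi\le1_{2B}$. As $\la\to0$ we get
$$
\sum_{n\in I(\la),\ \theta_n\in B}v_n^{-2}\le4t^{-2}\la^{-1}\big(|\mu|(2B)+o(1)\big).
$$
By Lemma \ref{EL5}, either $N_B(\la)<N_0(\ell)$ or the left side is at least $cN_B(\la)^{2r}\ell^{-d(2r-1)}$. In both cases
$$
\limsup_{\la\to0}\la^qN_B(\la)\le Ct^{-2q}\ell^d\big(\ell^{-d}|\mu|(2B)\big)^q.
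$$
Sum over the balls centered at the points of a maximal $\ell$-separated set. They cover $M$, and the concentric balls of half the radius are disjoint. Hence
$$
\limsup_{\la\to0}\la^q\,\#I(\la)\le Ct^{-2q}\int_M\big(\ell^{-d}|\mu|(B(\theta,3\ell))\big)^qd\theta.
$$
Let $\ell\to0$. By Lebesgue's differentiation theorem the integrand tends to a constant multiple of $|\rho|^q$ almost everywhere. It is bounded in $L_{1/q}$, hence uniformly integrable. So the left side is at most $Ct^{-2q}\|\rho\|_q^q$. Summing over the levels $2\la,4\la,\dots$, we obtain
$$
\limsup_{\la\to0}\la^qm(\la)\le L:=Ct^{-2q}\|\rho\|_q^q.
$$
Fix $\e>0$ and take $\la:=((L+\e)/m)^{1/q}$. For large $m$ we have $m(\la)\le m$. By (\ref{G2}),
$$
\|f_m\|^2\le\|f_{m(\la)}\|^2\le(L+\e)^{2r}m^{-2r}\tv\mu.
$$
Letting $\e\to0$ proves the bound. The last statements of the theorem follow from this bound, Theorem \ref{T2} and the inequality $\sigma_m(\mu)\le\|f_m\|$.

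\section{Some auxiliary lemmas}
\label{E}

\begin{Lemma}\label{EL1}
Let $T$ be a bounded linear map from the finite measures on $M$ to a Banach space with a dictionary, and let $\gamma>0$. Suppose that
$$
\sigma_{Cm}(T\mu)\le C\tv\mu(\ell m^{1/d})^\gamma m^{-r}
$$
whenever $\mu$ is carried by $m$ balls of radius $\ell\le\ell_0$. Then for every $\mu$
\be\label{E1}
\sigma_m(T\mu)\le C'\tv\mu m^{-r},\qquad \limsup_{m\to\infty}m^r\sigma_m(T\mu)\le C'\|\rho\|_1.
\ee
\end{Lemma}
\begin{proof}
The first bound follows by covering $M$ with $m$ balls of radius $Cm^{-1/d}$. For the second, fix $\e>0$ and choose a compact set $K$ of volume zero with $|\mu|(M\setminus K)\le\|\rho\|_1+\e$. The volume of the $\ell$-neighborhood of $K$ tends to zero with $\ell$. So $K$ can be covered by $o(\ell^{-d})$ balls of radius $\ell$, that is, by $m$ balls of radius $o(m^{-1/d})$. Hence $\sigma_m(T(\mu|_K))=o(m^{-r})$. Apply the first bound to the rest of $\mu$ and let $\e\to0$.
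\end{proof}

From now on $\D$ is elliptic. The next lemma combines local interpolation with random sampling, as in \cite{Mak} and \cite{SX1}.

\begin{Lemma}\label{EL2}
There are constants $n_0$, $\ell_0$ and $C$ with the following property. For each ball $B\subset M$ of radius $\ell\le\ell_0$ there is a space $V_B$, spanned by $n_0$ Dirac measures, such that
$$
\dist(\delta_\theta,V_B)\le C\ell^{s-d/2},\qquad \theta\in B.
$$
Moreover, (\ref{E1}) holds in $H$ with $T\mu=\mu$.
\end{Lemma}
\begin{proof}
Work in a chart from a fixed finite atlas. Take a fixed set that is unisolvent for polynomials of degree at most $\lceil s\rceil$, dilate it by $\ell$, and translate it to the center of $B$. Let $y_i$ be the resulting points and $L_i$ their Lagrange polynomials. For $y\in B$ the measure $e:=\delta_y-\sum_iL_i(y)\delta_{y_i}$ has total variation at most $C$ and support of diameter at most $C\ell$. It annihilates the polynomials of degree at most $\lceil s\rceil$. So its Fourier transform is bounded by $C\min\{1,(\ell|\xi|)^s\}$, which gives $\|e\|^2\le C\ell^{2s-d}$.

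Suppose that $\mu$ is carried by $m$ such balls. Let $P$ be the projection onto the orthogonal complement of the sum of their spaces $V_B$. Then $P\mu=\int P\delta_\theta\,d\mu$. Sample $m$ independent points from $|\mu|/\tv\mu$. The variance of the resulting estimate of this integral gives
$$
\sigma_{(n_0+1)m}(\mu)\le C\tv\mu\,\ell^{s-d/2}m^{-1/2}.
$$
Thus Lemma \ref{EL1} applies with $\gamma=s-d/2$.
\end{proof}

\begin{Lemma}\label{EL3}
For smooth real $\chi$ the operator $M_\chi-M_\chi^*$ on $H$ belongs to $S_p$ for all $p>d$. Further, let $e_m$ and $e_m'$ tend weakly to zero in $H$.

(i) If they are supported in two fixed disjoint compact sets, then $\<e_m,e_m'\>\to0$.

(ii) If $\chi_1,\dots,\chi_J$ are smooth and $\sum\chi_j^2\le1$, then $\sum\|\chi_je_m\|^2\le\|e_m\|^2+o(1)$.
\end{Lemma}
\begin{proof}
We have $M_\chi^*=A^{-1}M_\chi A$. So $M_\chi-M_\chi^*=A^{-1}[A,M_\chi]$ has order $-1$, and its singular values are $O(n^{-1/d})$. In particular it is compact, so
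$$
\<\chi e_m,e_m'\>=\<e_m,\chi e_m'\>+o(1).
$$
For (i), take $\chi$ equal to $1$ near the first set and to $0$ near the second. For (ii), put $\chi_0:=(1+\e-\sum_{j\ge1}\chi_j^2)^{1/2}$ with an arbitrary $\e>0$. Then
$$
\sum_{j\ge0}\|\chi_je_m\|^2=\sum_{j\ge0}\<e_m,\chi_j^2e_m\>+o(1)=(1+\e)\|e_m\|^2+o(1).
$$
Since $e_m$ is bounded, (ii) follows.
\end{proof}

\begin{Lemma}\label{EL4}
We have $0<\kappa(a)<\infty$.
\end{Lemma}
\begin{proof}
Unit masses on $\mathbb Z^d$ give a finite value, because $2s>d$. Now let $\nu$ be admissible in (\ref{I2}), and dilate it so that $n(\nu)=1$. Let $\ell$ be the radius of a ball of volume $1/2$. The periodic set $E$ of points at distance greater than $\ell$ from all atoms has density at least $1/2$. Let $u$ be the convolution of $1_E$ with a fixed smooth probability density supported in $\{|y|\le\ell\}$. Then $u$ vanishes at the atoms, $\hat u(0)\ge1/2$, and $\sum|\xi|^{2s}|\hat u(\xi)|^2\le C(d,s)$ by Parseval's identity. Hence
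$$
\frac12\le\hat u(0)=-\sum_{\xi\ne0}\hat\nu(\xi)\hat u(-\xi)\le C(a)\Big(\sum_{\xi\ne0}a(\xi)|\hat\nu(\xi)|^2\Big)^{1/2},
$$
which proves that $\kappa(a)>0$.
\end{proof}

The last lemma is a local form of the determinant argument of \cite{SX2} and \cite{LS}.

\begin{Lemma}\label{EL5}
Suppose that $N\ge N_0(\ell)$ of the points $\theta_n$ lie in a ball of radius $\ell\le\ell_0$. Then the sum of $v_n^{-2}$ over these $n$ is at least $cN^{2r}\ell^{-d(2r-1)}$, where $c=c(\D)>0$.
\end{Lemma}
\begin{proof}
Let $s_1\ge\dots\ge s_N$ be the singular values of the map $\R^N\to H$ that sends the coordinate vectors to these $\varphi_n$. The distance from $\varphi_n$ to the span of its predecessors in this subfamily is at least $v_n$. So $\prod v_n\le\prod s_i$.

Let $j\ge j_0$, where $j_0$ is a large constant. Cover the ball by at most $j/n_0$ balls of radius $C\ell j^{-1/d}$. By Lemma \ref{EL2}, all our $\varphi_n$ lie within $C(\ell^d/j)^{r-1/2}$ of a space of dimension at most $j$. Hence $\sum_{i>j}s_i^2\le CN(\ell^d/j)^{2r-1}$. Taking $j=\lfloor i/2\rfloor$ gives
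$$
s_i^2\le CN\ell^{d(2r-1)}i^{-2r},\qquad i\ge2j_0.
$$
For the remaining $i$ we use $s_i^2\le CN$. Therefore
$$
\prod v_n^2\le C(\ell)\big(CN\ell^{d(2r-1)}\big)^N(N!)^{-2r}.
$$
For $N\ge N_0(\ell)$ the geometric mean of the $v_n^2$ is thus at most $C(\ell^d/N)^{2r-1}$, with $C$ independent of $\ell$. The inequality between the arithmetic and geometric means of the $v_n^{-2}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Math., {\bf 162} (1989), 73--141.

\bibitem{BCC} L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri and G. Travaglini, Quadrature rules and distribution of points on manifolds, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), {\bf 13} (2014), 889--923.

\bibitem{BT} L. Burusheva and V. Temlyakov, Sparse approximation of individual functions, arXiv:1911.02593.

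\bibitem{BSV} G. Buttazzo, F. Santambrogio and N. Varchon, Asymptotics of an optimal compliance-location problem, ESAIM Control Optim. Calc. Var., {\bf 12} (2006), 752--769.

\bibitem{GQTC} Y. Gao, T. Qian, V. Temlyakov and L. Cao, Aspects of 2D-adaptive Fourier decompositions, arXiv:1710.09277.

\bibitem{GK} I.C. Gohberg and M.G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, Amer.\ Math.\ Soc., 1970.

\bibitem{GL} S. Graf and H. Luschgy, Foundations of Quantization for Probability Distributions, Springer, 2000.

\bibitem{LS} Y. Li and J.W. Siegel, Entropy-based convergence rates of greedy algorithms, arXiv:2304.13332.

\bibitem{MSX} L. Ma, J.W. Siegel and J. Xu, Uniform approximation rates and metric entropy of shallow neural networks, Res. Math. Sci., {\bf 9} (2022).

\bibitem{Mak} Y. Makovoz, Random approximants and neural networks, J. Approx. Theory, {\bf 85} (1996), 98--109.

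\bibitem{Mat} J. Matou\v sek, Tight upper bounds for the discrepancy of half-spaces, Discrete Comput. Geom., {\bf 13} (1995), 593--601.

\bibitem{Pe} P.P. Petrushev, Approximation by ridge functions and neural networks, SIAM J. Math. Anal., {\bf 30} (1998), 155--189.

\bibitem{PP} P.P. Petrushev and V.A. Popov, Rational Approximation of Real Functions, Cambridge University Press, 1987.

\bibitem{SY} J. Sacks and D. Ylvisaker, Designs for regression problems with correlated errors, Ann. Math. Statist., {\bf 37} (1966), 66--89.

\bibitem{Si} J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

\bibitem{SX3} J.W. Siegel and J. Xu, High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions, Appl. Comput. Harmon. Anal., {\bf 58} (2022), 1--26.

\bibitem{SX2} J.W. Siegel and J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, IEEE Trans. Inform. Theory, {\bf 68} (2022), 3354--3361.

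\bibitem{SX1} J.W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, Found. Comput. Math., {\bf 24} (2024), 481--537.

\bibitem{St} M.L. Stein, Locally lattice sampling designs for isotropic random fields, Ann. Statist., {\bf 23} (1995), 1991--2012.

\bibitem{Sz} G. Szeg\H o, Orthogonal Polynomials, 4th ed., Amer.\ Math.\ Soc., 1975.

\bibitem{Ta} M.E. Taylor, Pseudodifferential Operators, Princeton University Press, 1981.

\bibitem{VT} V.N. Temlyakov, Greedy Approximation, Cambridge University Press, 2011.

\end{thebibliography}
\end{document}
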